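# A SHORT PROOF OF CONSISTENCY FOR A NEURAL NETWORK ESTIMATING CONDITIONAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kulczycki and Schiøler proved that a network built from sigmoid and Gaussian kernels recovers a conditional distribution function when first the sample size tends to infinity and then the bandwidth tends to zero. Their theorem assumes almost sure convergence of the empirical distribution functions at the continuity points of the limit. It applies wherever the conditional distribution function is jointly continuous and the explanatory variable lies in the support of its distribution. A proof consisting of one identity and one tail estimate is given here. The identity expresses the large sample limit of the network as the mean value of the estimated function at a random point, and the estimate shows that this point approaches the point of estimation. No assumption is added, and the argument is the same in every finite dimension.

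*Keywords:* conditional distribution, kernel estimators, neural networks, consistency, change of measure.

## 1. Introduction

Conditional quantiles are commonly obtained by estimating a conditional distribution function and then inverting it. Kernel estimators suit this purpose, since they are monotone in the response and require no parametric model. Their consistency is usually derived from the behaviour of densities, so another argument is needed when the variables may be discrete or singular.

Such an argument is given in paper (KULCZYCKI and SCHIØLER, 1999), whose Theorem 1 requires neither a density nor independent data. Its proof first passes to the large sample limit. The resulting integral is then cut into regions, the sigmoid is compared with a step function, and five remainder terms are bounded. This occupies formulas (42)–(63) of that paper. The purpose of the present note is to remove the decomposition altogether. The sigmoid is itself a distribution function and the Gaussian weight defines a change of measure, so the effect of both kernels can be written down exactly.

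Earlier accounts of the network are (SCHIØLER and KULCZYCKI, 1997; KULCZYCKI and SCHIØLER, 1998). All comparisons here refer to the 1999 text, which contains the only proof of the theorem that I have seen. Related results hold under different assumptions. In article (GREBLICKI et al, 1984) kernel regression is shown to be consistent at almost every point, for independent data and any distribution of the explanatory variable. In work (ZINDE-WALSH, 2013) kernel estimators of conditional distributions, computed from random samples, are shown to converge as generalised functions.

The devices combined below are not new. Reading a smoothed distribution function as a convolution is customary in kernel estimation (NADARAYA, 1964; AZZALINI, 1981). Normalised Gaussian weights are used as a change of measure in paper (DAS, 2023, Section 2), where approximation at continuity points is also indicated. Concentration of such measures is the elementary part of Laplace's method (HWANG, 1980), and moving the exponential factor into the denominator is familiar from proofs of posterior consistency (SCHWARTZ, 1965). The tail estimate used here is a shorter counterpart of formulas (59)–(62) of the 1999 paper. The contribution of this note is to reduce the whole theorem to that one estimate.

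Section 2 fixes the notation and recalls two textbook facts. The estimator and the theorem are presented in Section 3. An example in Section 4 shows that the concentration step is itself a case of the theorem, and Section 5 concludes. The proof is in the Appendix.

## 2. Mathematical Preliminaries

Inequalities between vectors are understood coordinatewise, and $|\cdot|$ is the Euclidean norm. Let $P_{wv}$ be a probability distribution on $\mathbb{R}^k\times\mathbb{R}^n$, with distribution function $F_{wv}$ and second marginal $P_v$. A point belongs to the *support* of $P_v$ if every open ball around it has positive measure.

Fix a version $P_{w|v}$ of the conditional distribution. Thus $P_{w|v}(A,y)$ is a probability measure in $A$ and a Borel function of $y$, and for all Borel sets $A$, $B$

$$P_{wv}(A\times B)=\int_B P_{w|v}(A,y)\,\mathrm{d}P_v(y). \tag{1}$$

The conditional distribution function

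$$F_{w|v}(x,y)=P_{w|v}((-\infty,x],y) \tag{2}$$

is then a Borel function of $(x,y)$ with values in $[0,1]$.

Besides Fubini's theorem, only the following two facts will be used.

**(A)** If the distribution functions of probability measures $P_m$ on a Euclidean space converge to that of a probability measure $P$ at each of its continuity points, then $\int f\,\mathrm{d}P_m\to\int f\,\mathrm{d}P$ for every bounded continuous $f$ (BILLINGSLEY, 1979, Theorem 29.1). The original proof starts from this fact too.

**(B)** If random vectors $X_r$ converge in probability to a point $x$, and a Borel function $g$ with values in $[0,1]$ is continuous at $x$, then $\mathrm{E}\,g(X_r)\to g(x)$.

Fact (B) is the bounded convergence theorem for convergence in probability. It holds because, for every $\delta>0$, the error is at most $\sup_{|x'-x|<\delta}|g(x')-g(x)|+\Pr(|X_r-x|\ge\delta)$.

## 3. Neural Network for Estimating Conditional Distributions

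Let $\phi(y)=\exp(-|y|^2)$, and let $S$ be any continuous probability distribution function on $\mathbb{R}^k$. The choice made by Kulczycki and Schiøler, for $k=1$, is the sigmoid

$$S(x)=\frac{1}{1+\exp(-x)}. \tag{3}$$

For training data $z_i=(w_i,v_i)$, $i=1,\dots,m$, and a bandwidth $r>0$, the output of the network is

$$P^{m,r}_{w|v}((-\infty,d],v)=\frac{\displaystyle\frac1m\sum_{i=1}^m S\left(\frac{d-w_i}{r}\right)\phi\left(\frac{v-v_i}{r}\right)}{\displaystyle\frac1m\sum_{i=1}^m\phi\left(\frac{v-v_i}{r}\right)}. \tag{4}$$

The empirical distribution function of the data is denoted by $F^m(z)=\frac1m\#\{i\le m: z_i\le z\}$.

**THEOREM 1** *Suppose that the random sequence $\{z_i\}$ satisfies, at each continuity point $z$ of $F_{wv}$,*

$$\lim_{m\to\infty}F^m(z)=F_{wv}(z)\qquad\text{with probability }1. \tag{5}$$

*If $v$ lies in the support of $P_v$ and $F_{w|v}$ is continuous at $(d,v)$, then*

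$$\lim_{r\to0}\Big[\lim_{m\to\infty}P^{m,r}_{w|v}((-\infty,d],v)\Big]=F_{w|v}(d,v)\qquad\text{with probability }1. \tag{6}$$

For $k=n=1$ and the sigmoid (3), this is exactly Theorem 1 of paper (KULCZYCKI and SCHIØLER, 1999). The extension to higher dimensions is mentioned there without proof.

As usual, it does not matter whether the exceptional event in (5) is allowed to depend on $z$. The discontinuities of $F_{wv}$ lie in countably many hyperplanes, so there is a countable dense set $D$ of continuity points. Outside a single null event, convergence holds throughout $D$. For $z'\le z\le z''$ with $z',z''\in D$, monotonicity then places all limit points of $F^m(z)$ between $F_{wv}(z')$ and $F_{wv}(z'')$. Letting $z',z''\to z$ gives convergence at every continuity point $z$. Hence, with probability 1, fact (A) applies to the empirical measures.

The idea of the proof is that the inner limit in (6) equals $\mathrm{E}\,F_{w|v}(d-r\xi,Y_r)$. Here $\xi$ has distribution function $S$, and $Y_r$ is drawn independently from $P_v$ reweighted by $\phi((v-y)/r)$. The two kernels therefore only displace the argument of $F_{w|v}$, and it remains to see that the displacement vanishes with $r$.

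## 4. Example

Take $k=n=1$, the sigmoid (3), any distribution $P_v$, and a point $v$ in its support. Put $g(y)=\min(1,|y-v|)$. When the explanatory variable equals $y$, let the response be $-1$ with probability $g(y)$ and $+1$ otherwise. Then $F_{w|v}(x,y)=g(y)$ for $|x|<1$, so $F_{w|v}$ is continuous at $(0,v)$ and vanishes there.

Independent data from this model satisfy (5) by the strong law of large numbers. By the same law, the inner limit in (6) for $d=0$ is

$$S(-1/r)+\big(S(1/r)-S(-1/r)\big)\,\mathrm{E}\,g(Y_r). \tag{7}$$

This tends to zero if and only if $Y_r\to v$ in probability. Thus the convergence supplied by the tail estimate in the Appendix is itself a special case of Theorem 1.

## 5. Conclusion

The consistency theorem of Kulczycki and Schiøler has been derived, under its original assumptions, by computing one probability in two ways and bounding one tail. Each assumption enters once. Convergence of the empirical distributions identifies the inner limit, the support condition brings $Y_r$ to $v$, and continuity of $F_{w|v}$ gives the outer limit. Like the original, the result concerns the iterated limit of the uncompressed network (4). It makes no claim about bandwidths that decrease with the sample size.

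## Appendix

*(Proof of Theorem 1)*

For $r>0$ let $(W_r,Y_r)$ be a random pair with distribution

$$\frac1{c_r}\,\phi\left(\frac{v-y}{r}\right)\mathrm{d}P_{wv}(w,y),\qquad\text{where}\quad c_r=\int\phi\left(\frac{v-y}{r}\right)\mathrm{d}P_v(y)>0, \tag{8}$$

and let $\xi$ be independent of this pair, with distribution function $S$. The weight in (8) depends on $y$ alone, so by (1) the conditional distribution function of $W_r$ given $Y_r$ is still $F_{w|v}$.

Apply fact (A) to the numerator and the denominator of (4). With probability 1, for all $r>0$, this gives the first equality in

$$\lim_{m\to\infty}P^{m,r}_{w|v}((-\infty,d],v)=\mathrm{E}\,S\left(\frac{d-W_r}{r}\right)=\Pr(W_r+r\xi\le d)=\mathrm{E}\,F_{w|v}(d-r\xi,Y_r). \tag{9}$$

The second equality follows by conditioning on $W_r$, and the third by conditioning on $(\xi,Y_r)$.

For every $\delta>0$, definition (8) and the inequality $e^t\ge t_+=\max(t,0)$ give

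$$\Pr(|Y_r-v|\ge\delta)\le\frac{e^{-\delta^2/r^2}}{c_r}=\frac{1}{\displaystyle\int e^{(\delta^2-|y-v|^2)/r^2}\,\mathrm{d}P_v(y)}\le\frac{r^2}{\displaystyle\int(\delta^2-|y-v|^2)_+\,\mathrm{d}P_v(y)}. \tag{10}$$

The last integral does not depend on $r$, and it is positive because $v$ lies in the support of $P_v$. Hence $(d-r\xi,Y_r)\to(d,v)$ in probability as $r\to0$. Since $F_{w|v}$ is continuous at $(d,v)$, fact (B) shows that the right-hand side of (9) tends to $F_{w|v}(d,v)$. ∎

## References

[1] AZZALINI, A. (1981): A Note on the Estimation of a Distribution Function and Quantiles by a Kernel Method. *Biometrika*, Vol. 68, pp. 326–328.

[2] BILLINGSLEY, P. (1979): Probability and Measure. Wiley, New York.

[3] DAS, S. (2023): Conditional Expectation Using Compactification Operators. arXiv:2306.10592.

[4] GREBLICKI, W. – KRZYŻAK, A. – PAWLAK, M. (1984): Distribution-Free Pointwise Consistency of Kernel Regression Estimate. *Annals of Statistics*, Vol. 12, pp. 1570–1575.

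[5] HWANG, C.-R. (1980): Laplace's Method Revisited: Weak Convergence of Probability Measures. *Annals of Probability*, Vol. 8, pp. 1177–1182.

[6] KULCZYCKI, P. – SCHIØLER, H. (1998): Estimating Conditional Distributions by Neural Networks. *Proc. 1998 IEEE World Congress on Computational Intelligence*, pp. 1344–1349.

[7] KULCZYCKI, P. – SCHIØLER, H. (1999): Estimation of Conditional Quantile Using Neural Networks. *Periodica Polytechnica Ser. El. Eng.*, Vol. 43, No. 2, pp. 109–126.

[8] NADARAYA, E. A. (1964): Some New Estimates for Distribution Functions. *Theory of Probability and Its Applications*, Vol. 9, pp. 497–500.

[9] SCHIØLER, H. – KULCZYCKI, P. (1997): Neural Network for Estimating Conditional Distribution. Working paper, Aalborg University.

[10] SCHWARTZ, L. (1965): On Bayes Procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, Vol. 4, pp. 10–26.

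[11] ZINDE-WALSH, V. (2013): Nonparametric Functionals as Generalized Functions. arXiv:1303.1435.
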